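# Exact Fractional Inference for Ising Models with Interactions of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Belief Propagation approximates the partition function $Z$ of an Ising model on $N$ spins by a family $Z^{(\lambda)}$. This family passes through the Tree Re-Weighted (TRW) bound at $\lambda=0$ and through Belief Propagation (BP) at $\lambda=1$. Behjoo and Chertkov proved a factorization $Z=Z^{(\lambda)}\tilde Z^{(\lambda)}$. For attractive models, under a smoothness hypothesis, they showed that the correction $\tilde Z^{(\lambda)}$ equals one at some $\lambda_*\in[0,1]$.

We extend this result to interactions of arbitrary sign and make it quantitative. Let $\beta$ be the spectral norm of the repulsive part of the interaction matrix. We prove that the fractional approximation is a lower bound on $Z$ whenever all edge weights are at least $1+5\beta$. This holds on every graph, for all fields, and for arbitrarily strong attractive interactions. The case $\beta=0$ is Ruozzi's theorem for Ising models, and the constant $5$ cannot be lowered below $2$. We obtain a unique exact parameter $\lambda_*$, an explicit interval containing it, and two-sided bounds on the correction. In particular, $\tilde Z^{(\lambda)}\le 2^{(\sqrt2-1)N}$ for every model and every $\lambda\le 1$.

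We also settle two conjectures of Behjoo and Chertkov on graphs of bounded degree. The parameter $\lambda_*$ does concentrate at rate $N^{-1/2}$, but their estimator of $\tilde Z^{(\lambda)}$ needs exponentially many samples, even at $\lambda_*$.

## 1 Introduction

Variational inference replaces the entropy of a graphical model by an expression in low-dimensional marginals. For the Ising model, a standard choice is the sum of the node entropies minus a weighted sum of the mutual informations on the edges. Unit weights give BP. Edge appearance probabilities of a random spanning tree give the TRW upper bound on $Z$ (Wainwright et al., 2005).

Behjoo & Chertkov (2024) studied the segment joining these two choices. Their main theorem writes $Z/Z^{(\lambda)}$ as an expectation under a product distribution. For attractive models BP is a lower bound (Ruozzi, 2012), so this ratio crosses one somewhere on the segment. They found numerically that the crossing can be absent when some interactions are repulsive, and left such mixed models open. Their theorem also gives no bound on the size of the ratio.

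This manuscript addresses both points. The main step is to determine, up to a constant, how far beyond BP the weights must go to restore the lower bound. The answer depends only on the repulsive interactions.

### 1.1 Relation to Prior Work

- Fractional BP is due to Wiegerinck & Heskes (2002), who noted that the family includes mean field as a limiting case. The bare existence of a crossing at some large weight follows easily from that limit. Weller (2015) studied the dependence on the weights. Leisenberger & Pernkopf (2025) observed experimentally that weights above one help in mixed models.

- The BP lower bound for attractive models was conjectured by Sudderth et al. (2007) and proved by Ruozzi (2012). Liu & Ihler (2010) obtained lower bounds for general models from trees with negative weights. We know of no earlier lower bound for mixed models with uniform weights that tend to one as the repulsion vanishes.

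- Our proof of the lower bound is closest to the clamping proof of Ruozzi's theorem by Weller & Jebara (2014). We replace their one-variable convexity statement by a maximum principle and a trace inequality. The Hessian that appears was studied by Watanabe & Fukumizu (2009). Comparing a spin's linear response with its variance is also the idea behind the adaptive method of Opper & Winther (2001).

- Weller & Jebara (2014) proved $Z\le 2^{\nu}Z^{(1)}$, where $\nu$ is the least number of nodes meeting every cycle. On a complete graph $\nu=N-2$. Our graph-independent upper bound is in the spirit of the entropy decompositions of Jain et al. (2019) and Eldan (2020). For permanents, sharp bounds of this type are known (Anari & Rezaei, 2019; Dong & Jain, 2026).

### 1.2 This Manuscript's Contribution

Notation is fixed in Section 2. The results are as follows.

- Section 3 proves strict monotonicity without a smoothness hypothesis (Theorem 3.1), the lower bound at weight $1+5\beta$ (Theorem 3.2), and two upper bounds (Theorem 3.3).
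- Section 4 combines these into our main result, Theorem 4.1. It contains the exact relation and the existence lemma of Behjoo & Chertkov (2024). It also bounds the correction from both sides and locates $\lambda_*$ for mixed models.
- Section 5 proves their concentration conjecture and disproves their polynomial-sample conjecture, both for bounded degree.

## 2 Technical Preliminaries

### 2.1 Ising Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with $N$ nodes. For $x\in\{\pm1\}^N$ put

$$
\theta(x)=\sum_{\{a,b\}\in\mathcal E}J_{ab}x_ax_b+\sum_a h_ax_a,\qquad Z=\sum_x e^{\theta(x)},\qquad p(x)=e^{\theta(x)}/Z .
$$

We view $J$ as a symmetric matrix vanishing off $\mathcal E$. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the identity matrix is $\mathbf 1$. Define

$$
\alpha=\big\|(|J_{ab}|)_{a,b}\big\|,\qquad 
\beta=\min_{\sigma\in\{\pm1\}^N}\big\|(\max\{-\sigma_a\sigma_bJ_{ab},0\})_{a,b}\big\| .
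$$

Thus $\beta\le\max_a\sum_{b:J_{ab}<0}|J_{ab}|$, and $\beta=0$ for attractive models. The minimum over $\sigma$ reflects the freedom to relabel $x_a\to\sigma_ax_a$, which changes none of the partition functions below. We also use

$$
w=\max_a\Big(|h_a|+\sum_b|J_{ab}|\Big),\qquad \varepsilon=(1+e^{2w})^{-1}.
$$

### 2.2 Exact and Fractional Variational Formulations

Write $H$ for entropy and $I$ for mutual information. The Gibbs principle states that $\log Z=\max_q\{\mathbb E_q\theta+H(q)\}$, with $p$ as the only maximizer.

Let $\mathcal D$ be the polytope of beliefs $\mathcal B$, that is, node distributions $\mathcal B_a$ and edge distributions $\mathcal B_{ab}$ with matching marginals. For positive weights $\mathbf r=(r_e)$ define

$$
\Phi_{\mathbf r}(\mathcal B)=\langle\theta\rangle_{\mathcal B}+\sum_aH(\mathcal B_a)-\sum_e r_eI(\mathcal B_e),\qquad 
\log Z[\mathbf r]=\max_{\mathcal B\in\mathcal D}\Phi_{\mathbf r}(\mathcal B).
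$$

Here $\langle\theta\rangle_{\mathcal B}$ averages each term of $\theta$ under its own belief, and $-\Phi_{\mathbf r}$ is the fractional free energy. We write $Z[r]$ when all weights equal $r$.

Let $\rho_e\in(0,1]$ be the probability that $e$ belongs to a given random spanning tree or forest, and let $\bar\rho=\max_e\rho_e$. For every $\lambda\ge0$ set

$$
\rho_e^{(\lambda)}=\rho_e+\lambda(1-\rho_e),\qquad Z^{(\lambda)}=Z[\boldsymbol\rho^{(\lambda)}].
$$

The TRW bound of Wainwright et al. (2005) is $Z\le Z^{(0)}$.

We call the interpolation *non-degenerate* if some edge has both $\rho_e<1$ and $J_e\ne0$. Otherwise the interactions lie on a forest with unit weights, and every $\lambda$ is exact.

## 3 Properties of the Fractional Free Energy

**Theorem 3.1** [Strict Monotonicity]. Every maximizer of $\Phi_{\mathbf r}$ has strictly positive entries. If $r_e\le r'_e$ for all $e$, then

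$$
8\varepsilon^4\sum_e(r'_e-r_e)\big(1-e^{-|J_e|/r'_e}\big)^2\;\le\;\log\frac{Z[\mathbf r]}{Z[\mathbf r']}\;\le\;\log2\sum_e(r'_e-r_e).\tag{1}
$$

*Proof.* See Appendix A. ∎

**Theorem 3.2** [Fractional Lower Bound]. For every Ising model, if $r_e\ge1+5\beta$ for all $e$, then $Z[\mathbf r]\le Z$. The statement is false if $5$ is replaced by any constant smaller than $2$.

*Proof.* See Appendix B. ∎

*Remark.* Using this bound requires no global optimization. Every $\mathcal B\in\mathcal D$, for instance any BP fixed point, certifies that

$$
\log Z\ \ge\ \Phi_{1}(\mathcal B)-5\beta\sum_eI(\mathcal B_e),
$$

where $\Phi_1$ is the Bethe objective.

For $r>0$, let $s(r)\in(0,1)$ be the solution of $s(1+s)/(1-s)=r$. The function $s$ is increasing, $s(r)<r$, and $s(1)=\sqrt2-1$.

**Theorem 3.3** [Fractional Upper Bounds]. For every Ising model, with $r=\max_e r_e$:

(a) if $r\le1-\alpha$, then $Z\le Z[\mathbf r]$;

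(b) in all cases, $Z\le2^{s(r)N}Z[\mathbf r]$.

*Proof.* See Appendix C. ∎

*Remark.* Take disjoint $k$-cliques with zero field, couplings tending to $+\infty$, and $r=2/(k-1)$. In the limit the beliefs force equal spins in each clique, and their fractional entropy is zero. Hence $Z/Z[r]\to2^{N/k}$. Since $1/k=r/(2+r)\ge s(r)/2$, the exponent in (b) is optimal within a factor of two at these weights. For BP the best exponent lies between $1/3$ and $\sqrt2-1$.

## 4 Fractional Re-Parametrization for Exact Inference

**Theorem 4.1** [Exact Relation Between $Z$ and $Z^{(\lambda)}$ for Arbitrary Signs]. Consider any Ising model and any $\lambda\ge0$. Let $\mathcal B$ be any maximizer defining $Z^{(\lambda)}$, and put $p_0(x)=\prod_a\mathcal B_a(x_a)$.

(a) We have $Z=Z^{(\lambda)}\tilde Z^{(\lambda)}$, where

$$
\tilde Z^{(\lambda)}=\mathbb E_{x\sim p_0}\prod_{\{a,b\}\in\mathcal E}\left(\frac{\mathcal B_{ab}(x_a,x_b)}{\mathcal B_a(x_a)\mathcal B_b(x_b)}\right)^{\rho^{(\lambda)}_{ab}}.\tag{2}
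$$

(b) The correction satisfies

$$
\sum_e\big(\rho_e^{(\lambda)}-1-5\beta\big)I(\mathcal B_e)\;\le\;\log\tilde Z^{(\lambda)}\;\le\;s\big(\max_e\rho^{(\lambda)}_e\big)\,N\log2 .
$$

(c) If the interpolation is non-degenerate, there is exactly one $\lambda_*\in[0,\infty)$ with $Z^{(\lambda_*)}=Z$. It satisfies

$$
-\alpha\;\le\;(1-\bar\rho)(\lambda_*-1)\;\le\;5\beta ,\tag{3}
$$

and $\lambda_*\le1$ whenever $\beta=0$.

Part (a) is the identity of Behjoo & Chertkov (2024). We include a short proof that covers $\lambda>1$ and non-unique maximizers. The improvement lies in (b) and (c).

*Proof.* (a) The argument works for any positive weights $\mathbf r$. By Theorem 3.1, $\mathcal B$ lies in the relative interior of $\mathcal D$. So the derivative of $\Phi_{\mathbf r}$ in the direction of the point mass at $x$ vanishes. With $\ell_{ab}=\mathcal B_{ab}/(\mathcal B_a\mathcal B_b)$, this reads

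$$
\theta(x)-\langle\theta\rangle_{\mathcal B}-\sum_a\big(\log\mathcal B_a(x_a)+H(\mathcal B_a)\big)-\sum_er_e\big(\log\ell_e(x)-I(\mathcal B_e)\big)=0 .
$$

Equivalently,

$$
e^{\theta(x)}=Z[\mathbf r]\;p_0(x)\prod_e\ell_e(x)^{r_e}.\tag{4}
$$

Summing over $x$ gives (a).

(b) Theorem 3.2 gives $\log Z\ge\Phi_{1+5\beta}(\mathcal B)$. Subtracting $\log Z^{(\lambda)}$ gives the lower bound. The upper bound is Theorem 3.3(b).

(c) By (1), the function $g(\lambda)=\log\tilde Z^{(\lambda)}$ is continuous and strictly increasing. The TRW bound gives $g(0)\le0$. If $\beta=0$, Theorem 3.2 gives $g(1)\ge0$.

Suppose $\bar\rho<1$, and note that $\rho_e^{(\lambda)}-1=(\lambda-1)(1-\rho_e)$. Theorem 3.2 gives $g\ge0$ at $\lambda=1+5\beta/(1-\bar\rho)$. Theorem 3.3(a) gives $g\le0$ at $\lambda=1-\alpha/(1-\bar\rho)$, if this number is nonnegative. This proves (c).

If $\bar\rho=1$, then (3) is trivial and only existence remains. The edges with $\rho_e=1$ form a forest $T$. Every other edge joins two different components of $T$, because its $\rho_e$ is positive. As $\lambda\to\infty$, $\log Z^{(\lambda)}$ stays above $\max_x\theta(x)$, so $I(\mathcal B_e)\to0$ off $T$.

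Any limit point of the maximizers therefore consists of the marginals of a Markov field $q$ on $T$ with independent components. Hence $\lim\log Z^{(\lambda)}\le\mathbb E_q\theta+H(q)$. By non-degeneracy $p$ couples two components of $T$, so $q\neq p$. The limit is thus strictly below $\log Z$, and $g$ is eventually positive. ∎

## 5 Random Ensembles

### 5.1 Concentration of the Fractional Parameter

Fix a constant $\Delta>1$. Call an ensemble *regular* if:

- all degrees lie in $[1,\Delta]$, and $\bar\rho\le1-1/\Delta$;
- the $J_e$ and $h_a$ are independent and at most $\Delta$ in absolute value;
- $J_e\neq0$ almost surely, and $\mathbb EJ_e^2\ge1/\Delta$.

This covers the attractive and mixed grid ensembles of Behjoo & Chertkov (2024). For the attractive ones they conjectured that $\lambda_*$ concentrates. As before, $N$ counts spins.

**Theorem 5.1** [Concentration]. In a regular ensemble there is a deterministic $\bar\lambda$ such that

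$$
\mathbb P(|\lambda_*-\bar\lambda|>t)\le2e^{-cNt^2}\qquad\text{for all }t>0,
$$

where $c>0$ depends only on $\Delta$.

Suppose further that $\mathcal G$ is the $n\times n$ grid with $\rho_e=(N-1)/|\mathcal E|$. Let the fields be i.i.d. and the couplings be i.i.d., with laws independent of $n$, and let $0$ lie in the support of the couplings. Then $\operatorname{Var}\lambda_*=\Theta(1/N)$.

*Proof.* See Appendix D. ∎

### 5.2 Convergence of Sampling

Let $\widehat Z_T$ be the average of the integrand in (2) over $T$ independent samples from $p_0$. From experiments on small grids, Behjoo & Chertkov (2024) conjectured that $O(N^4)$ samples suffice in general, and $O(N^2)$ at $\lambda_*$.

**Theorem 5.2** [Exponential Sample Complexity]. Let the maximum degree be $d$, and put $\gamma=\varepsilon^4d^{-2}\sum_eJ_e^2$. For all $\lambda\ge0$, $T\geq1$ and $\eta>0$,

$$
\mathbb P\big(\widehat Z_T\ge\eta\,\tilde Z^{(\lambda)}\big)\le\sqrt{T/\eta}\;e^{-\gamma}.
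$$

*Proof.* See Appendix E. ∎

In a regular ensemble $\gamma=\Omega(N)$ with high probability. Any subexponential number of samples then underestimates the correction by an exponential factor, with high probability. This happens even at $\lambda_*$, where the correction equals one.

## 6 Conclusions and Path Forward

An exact fractional parameter exists regardless of the signs of the interactions, and the repulsive interactions alone control how far it can lie beyond BP. The results locate $\lambda_*$ and give certified bounds on $Z$, but they do not give an efficient algorithm for computing $\lambda_*$. Three questions remain open.

- The best constant in Theorem 3.2 lies in $[2,5]$. Is it $2$?
- Does $Z\le2^{N/3}Z^{(1)}$ hold for every Ising model?
- How does $\lambda_*$ fluctuate on complete graphs, which Theorem 5.1 does not cover?

## Appendix A: Proof of Theorem 3.1

Let $\mathcal B$ maximize $\Phi_{\mathbf r}$. Suppose that $\mathcal B_a(\sigma)<e^{-2w}\mathcal B_a(-\sigma)$ for some node $a$ and sign $\sigma$. In every belief containing $a$, change the value $-\sigma$ to $\sigma$ with a small probability $\eta$.

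The new beliefs lie in $\mathcal D$, and by data processing no $I(\mathcal B_e)$ increases. The term $\langle\theta\rangle_{\mathcal B}$ falls by at most $2w\eta\,\mathcal B_a(-\sigma)$. The derivative of $H(\mathcal B_a)$ at $\eta=0$, possibly $+\infty$, is

$$
\mathcal B_a(-\sigma)\log\frac{\mathcal B_a(-\sigma)}{\mathcal B_a(\sigma)}>2w\,\mathcal B_a(-\sigma).
$$

This contradicts optimality. So every node belief is at least $\varepsilon$.

Given the node beliefs, $\mathcal B_e$ maximizes $J_e\langle x_ax_b\rangle+r_eH(\mathcal B_e)$. It is therefore positive, and

$$
\sum_{x,y=\pm1}xy\log\ell_e(x,y)=4J_e/r_e .
$$

Hence some entry has $|\log\ell_e|\ge|J_e|/r_e$, and so $|\ell_e-1|\ge1-e^{-|J_e|/r_e}$. Writing $\mathcal B_e(x,y)=\mathcal B_a(x)\mathcal B_b(y)+xy\,\xi$, we get $|\xi|\ge\varepsilon^2(1-e^{-|J_e|/r_e})$. Pinsker's inequality gives $I(\mathcal B_e)\ge8\xi^2$. Also $I(\mathcal B_e)\le\log2$.

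Evaluating $\Phi_{\mathbf r}$ at a maximizer of $\Phi_{\mathbf r'}$ now gives the lower bound in (1). Evaluating $\Phi_{\mathbf r'}$ at a maximizer of $\Phi_{\mathbf r}$ gives the upper bound. ∎

## Appendix B: Proof of Theorem 3.2

We first show that a smallest counterexample forces a matrix inequality. We then show that this inequality is impossible.

### B.1 A Maximum Principle

Given numbers $C_e\in(-1,1)$, let $M_e$ be the $N\times N$ matrix whose only nonzero block, at the endpoints of $e$, is

$$
\begin{pmatrix}1&C_e\\C_e&1\end{pmatrix}^{-1}-\begin{pmatrix}1&0\\0&1\end{pmatrix}
=\frac1{1-C_e^2}\begin{pmatrix}C_e^2&-C_e\\-C_e&C_e^2\end{pmatrix}.
$$

Put $K=\mathbf 1+r\sum_eM_e$.

**Lemma B.1** [Maximum Principle]. Fix $r>0$ and a class of models closed under deleting nodes and changing fields. Suppose that $Z[r]>Z$ for some model in the class. Then there exist a model in the class with $J\ne0$, numbers $C_e$ with

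$$
\operatorname{sign}C_e=\operatorname{sign}J_e,\qquad|C_e|\le\tanh(|J_e|/r),\tag{5}
$$

and a positive definite matrix $R$ with unit diagonal, such that $K\succeq R^{-1}$. If instead $Z[r]<Z$ for some model, the same holds with $K\preceq R^{-1}$.

*Proof.* For $m\in[-1,1]^N$, let $\Gamma(m)$ be the maximum of $\mathbb E_q\theta+H(q)$ over distributions with means $m$. Let $F(m)$ be the maximum of $\Phi_r$ over beliefs with means $m$. Both functions are continuous, because the feasible polytopes vary continuously with $m$. Their maxima are $\log Z$ and $\log Z[r]$.

If $Z[r]>Z$, then $F-\Gamma$ is positive somewhere. Choose a model in the class with this property and with the fewest nodes. Then $J\ne0$, since $F=\Gamma$ when $J=0$.

On a face $m_a=\pm1$, the functions $F$ and $\Gamma$ reduce, up to a common constant, to those of a model on $\mathcal G-a$ with shifted fields. By minimality, $F\le\Gamma$ on the boundary of the cube. So $F-\Gamma$ attains its maximum at an interior point $m$.

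In the interior, $-\Gamma$ is the Legendre transform of the log-partition function with respect to added fields. Thus $\Gamma$ is smooth and $-\nabla^2\Gamma=\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of the maximizing distribution. Let $V=\operatorname{diag}(1-m_a^2)$. Then

$$
-V^{1/2}\,\nabla^2\Gamma\,V^{1/2}=R^{-1},
$$

where $R$ is the correlation matrix of that distribution.

Let $\Gamma_e$ be the same function for the two-spin model with coupling $J_e/r$ and no field. Let $H(m_a)$ be the entropy of a spin with mean $m_a$. Then

$$
F(m)=\sum_a\big(h_am_a+H(m_a)\big)+r\sum_{e=\{a,b\}}\big(\Gamma_e(m_a,m_b)-H(m_a)-H(m_b)\big).
$$

Since $H''(m_a)=-1/(1-m_a^2)$, we get $-V^{1/2}\nabla^2F\,V^{1/2}=K$, where $C_e$ is the correlation coefficient of the maximizing two-spin distribution. The second-order condition at $m$ is $K\succeq R^{-1}$. Applying the argument to $\Gamma-F$ gives the other case.

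It remains to check (5). For the two-spin distribution $P$, put $u=\sqrt{P_{++}P_{--}}$ and $v=\sqrt{P_{+-}P_{-+}}$, so that $u/v=e^{2J_e/r}$. The correlation $C_e$ equals $u^2-v^2$ divided by the square root of the product of the four marginal probabilities. By Cauchy–Schwarz, the two row sums of $P$ have product at least $(u+v)^2$, and so do the two column sums. Hence $|C_e|\le|u-v|/(u+v)=\tanh(|J_e|/r)$. ∎

### B.2 The Attractive Part

Call $e$ positive if $C_e>0$ and negative if $C_e<0$. Set $L=\mathbf 1+\sum_{e\text{ positive}}M_e$.

**Lemma B.2** [Inverse of the Attractive Part]. Suppose $L\succ0$, and write $L^{-1}=\mathbf 1+X$. Then all entries of $X$, including the diagonal, are nonnegative. If $a\neq c$ are not joined by a positive edge, then $X_{ac}\le(X^2)_{ac}$.

*Proof.* We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. It applies to $L$ and to its principal submatrices.

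For a vector $u$ and a positive edge $\{b,c\}$, define $y_{b\to c}(u)=(u_b-C_{bc}u_c)/(1-C_{bc}^2)$. Then

$$
(Lu)_c=u_c-\sum_bC_{bc}\,y_{b\to c}(u),\qquad u_b=y_{b\to c}(u)+C_{bc}\,y_{c\to b}(u),\tag{6}
$$

where the sum runs over the positive neighbors of $c$.

Let $u\ge0$ be column $a$ of $L^{-1}$. We claim that every $y_{b\to c}(u)$ is nonnegative.

Fix $c$. Let $z_b$ be the largest product of the $C_e$ along a path of positive edges from $c$ to $b$. Here $z_c=1$, and $z_b=0$ if there is no such path. By maximality, all $y(z)$ are nonnegative. If $b\ne c$ and $z_b>0$, the predecessor $d$ of $b$ on a best path satisfies $C_{db}\,y_{d\to b}(z)=z_b$. Hence $(Lz)_b\le0$ for all $b\ne c$.

The vector $u-u_cz$ vanishes at $c$, and $L(u-u_cz)$ is nonnegative off $c$. Inverting the principal submatrix that omits $c$ gives $u\ge u_cz$. In particular $u_b\ge C_{bc}u_c$, which proves the claim.

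The first identity in (6) now gives $u_a\ge1$, so $X\ge0$ entrywise. The claim applied to column $c$ gives $X_{bc}\ge C_{bc}$ on positive edges. The second identity in (6) gives $y_{b\to c}(u)\le u_b$. If $c\ne a$ is not a positive neighbor of $a$, then

$$
X_{ac}=u_c=\sum_bC_{bc}\,y_{b\to c}(u)\le\sum_bX_{ab}X_{bc}\le(X^2)_{ac}.\qquad∎
$$

### B.3 The Trace Inequality

**Lemma B.3** [Trace Inequality]. Let $\tau>0$ and $r=1+5\tau$. Suppose that $J\ne0$, that $\|(\max\{-J_{ab},0\})_{a,b}\|\le\tau$, and that (5) holds. If $K\succ0$, then $\operatorname{tr}K^{-1}>N$.

*Proof.* Put $\kappa=\tau/r$, so that $0<\kappa<1/5$ and $1-1/r=5\kappa$.

*Step 1: the repulsive part.* Write $M=\sum_{e\text{ negative}}M_e=D+S$, where $D$ is the diagonal part. Let $A$ have entries $|C_e|$ on negative edges and zero elsewhere. With $k_e=\operatorname{artanh}|C_e|$ on negative edges and $k_e=0$ elsewhere,

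$$
A_e=\tanh k_e,\qquad S_e=\tfrac12\sinh2k_e,\qquad D_{aa}=\sum_{e\ni a}\sinh^2k_e .
$$

By (5), the nonnegative matrix $(k_e)$ has norm at most $\kappa$. So its entries, and the Euclidean norms of its rows, are at most $\kappa$. Since $\sinh(x)/x$ is increasing and $\kappa<1/5$,

$$
\|A\|\le\kappa,\qquad\|S\|\le\tfrac12\sinh2\kappa\le1.03\kappa,\qquad\|D\|\le\sinh^2\kappa<\tfrac12,
$$

and $\|M\|\le\frac12(e^{2\kappa}-1)\le1.23\kappa$. We also have $M\ge A\ge0$ entrywise, and

$$
\operatorname{tr}(MA)=\operatorname{tr}M=\operatorname{tr}D\ge\|A\|_F^2 .\tag{7}
$$

Let $Q=5\kappa\mathbf 1-M$, so that $Q\succeq3.77\kappa\mathbf 1$. Then $L=K/r+Q\succ0$, and Lemma B.2 applies. The matrices $A$ and $S$ are nonnegative and supported on negative edges. Therefore

$$
\operatorname{tr}(XA)\le\operatorname{tr}(X^2A)\le\kappa\|X\|_F^2,\qquad
\operatorname{tr}(XS)\le\operatorname{tr}(X^2S)\le1.03\kappa\|X\|_F^2 .\tag{8}
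$$

*Step 2: a test matrix.* For any matrix $U$, expanding $\|K^{1/2}U-K^{-1/2}\|_F^2\ge0$ gives

$$
\operatorname{tr}K^{-1}\ge2\operatorname{tr}U-\operatorname{tr}(U^{\top}KU).
$$

Choose

$$
t=\frac1{1+4\kappa}\in\Big(\frac59,1\Big),\qquad U=L^{-1}(\mathbf 1-tA)=\mathbf 1+W,\qquad W=X(\mathbf 1-tA)-tA .
$$

We have $K=r(L+M)-(r-1)\mathbf 1$ and $\|U\|_F^2=\|W\|_F^2+2\operatorname{tr}U-N$. Hence

$$
\frac{\operatorname{tr}K^{-1}-N}{r}\ \ge\ 2\operatorname{tr}U-N-\operatorname{tr}(U^\top LU)-\operatorname{tr}(U^\top MU)+5\kappa\|W\|_F^2 .
$$

Direct expansion, using (7) in the second line, gives

$$
\begin{aligned}
2\operatorname{tr}U-N-\operatorname{tr}(U^\top LU)&=\operatorname{tr}X-t^2\|A\|_F^2-t^2\operatorname{tr}(XA^2),\\
\operatorname{tr}(U^\top MU)&=(1-2t)\operatorname{tr}D+2\operatorname{tr}(XD)+2\operatorname{tr}(XS)-2t\operatorname{tr}(XAM)+\operatorname{tr}(W^\top MW).
\end{aligned}
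$$

Three inequalities simplify the difference of these two lines:

- $\operatorname{tr}X\ge2\operatorname{tr}(XD)$, because $X_{aa}\ge0$ and $D_{aa}<1/2$;
- $2t\operatorname{tr}(XAM)\ge t^2\operatorname{tr}(XA^2)$, because $X\geq 0$ and $M\ge A\ge0$ entrywise;
- $(2t-1)\operatorname{tr}D\ge(2t-1)\|A\|_F^2$, by (7).

It follows that

$$
\frac{\operatorname{tr}K^{-1}-N}{r}\ \ge\ \operatorname{tr}(W^\top QW)-(1-t)^2\|A\|_F^2-2\operatorname{tr}(XS).\tag{9}
$$

*Step 3: positivity.* By (8) and $\operatorname{tr}(XA^2)\ge0$,

$$
\begin{aligned}
\|W\|_F^2&=\|X(\mathbf 1-tA)\|_F^2-2t\operatorname{tr}(XA)+2t^2\operatorname{tr}(XA^2)+t^2\|A\|_F^2\\
&\ge(1-4t\kappa)\|X\|_F^2+t^2\|A\|_F^2=t\|X\|_F^2+t^2\|A\|_F^2 .
\end{aligned}
$$

Since $1-t=4\kappa t$, the right side of (9) is at least

$$
\kappa\,(3.77\,t-2.06)\,\|X\|_F^2+\kappa t^2\,(3.77-16\kappa)\,\|A\|_F^2 .
$$

Both coefficients are positive, because $3.77\cdot\frac59>2.09$ and $16\kappa<3.2$. Since $J\ne0$, at least one of $X$ and $A$ is nonzero. ∎

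### B.4 Completion of the Proof

**The bound.** Relabel the spins so that the minimum defining $\beta$ is attained at $\sigma\equiv1$. Fix $\tau>\beta$ and put $r=1+5\tau$. The models whose repulsive part has norm at most $\tau$ form a class as in Lemma B.1.

If one of them had $Z[r]>Z$, that lemma would give $K\succeq R^{-1}\succ0$. Then $\operatorname{tr}K^{-1}\le\operatorname{tr}R=N$, contradicting Lemma B.3. So $Z[1+5\tau]\le Z$. By (1), we may let $\tau\downarrow\beta$ and then increase individual weights.

**The constant cannot be below 2.** Take two groups of $n$ spins with zero field. Put coupling $-\tau/n$ on each pair inside a group, and $\mu/n$ on each pair across the groups, where $0\le\mu<1$. Then $\beta\le\tau$. If $Y_1,Y_2$ are the group sums divided by $\sqrt n$, then

$$
\theta=\tau-\tfrac\tau2(Y_1^2+Y_2^2)+\mu Y_1Y_2 .
$$

Under uniform spins, $\mathbb Ee^{uY_i^2/2}\le(1-u)^{-1/2}$ for $0\le u<1$. So $e^\theta$ is uniformly integrable, and the central limit theorem gives

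$$
\log Z-N\log2\ \longrightarrow\ \tau-\tfrac12\log\big((1+\tau)^2-\mu^2\big).
$$

Uniform node beliefs give

$$
\log Z[r]-N\log2\ \ge\ \sum_er\log\cosh(J_e/r)\ \longrightarrow\ \frac{\tau^2+\mu^2}{2r}.
$$

Thus $Z[r]\le Z$ for all $n$ requires

$$
\frac{\tau^2+\mu^2}{r}\le2\tau-\log\big((1+\tau)^2-\mu^2\big).
$$

Take $\mu^2=\tau^{3/2}$ and let $\tau\to0$. The right side is $\tau^2+\mu^2(1-2\tau)+O(\tau^3)$, so $r\ge1+2\tau-O(\tau^{3/2})$. This excludes every constant below $2$. Taking $\mu=0$ gives $r\ge\tau/2$, so linear growth is also necessary for strong repulsion. ∎

## Appendix C: Proof of Theorem 3.3

By (1), we may assume that all weights equal $r$.

**(a)** By continuity, we may assume $r<1-\alpha$. Suppose $Z[r]<Z$, and apply Lemma B.1 to the class of models with $\|(|J_{ab}|)\|\le\alpha$. For $e=\{b,c\}$ and any vector $u$,

$$
u^\top M_eu=\frac{(u_c-C_eu_b)^2}{1-C_e^2}-u_c^2\ \ge\ -u_c^2,
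\qquad
u^\top M_eu\ \ge\ -2|C_e|\,|u_bu_c| .
$$

Fix a node $a$. Use the first bound, with $b=a$, on the edges at $a$. Use the second, together with $r|C_e|\le|J_e|$, on all other edges. This gives

$$
u^\top Ku\ \ge\ u_a^2+(1-r-\alpha)\sum_{c\ne a}u_c^2 .
$$

Now take $u$ to be column $a$ of $R$. Then $u_a=1$ and $u^\top Ku\le u^\top R^{-1}u=1$. So $u$ is the $a$-th unit vector, and $K_{aa}\le1$. This forces $C_e=0$ on every edge at $a$. Since $a$ was arbitrary, $J=0$, a contradiction.

**(b)** Put $s=s(r)$. Let $q$ maximize

$$
\Psi(q)=\mathbb E_q\theta+H(q)-s\sum_aH(q_a)
$$

over all distributions on $\{\pm1\}^N$. Let $Y$ be any finite random variable jointly distributed with $x\sim q$. Averaging the inequality $\Psi(q(\cdot\mid Y))\le\Psi(q)$ over $Y$ gives

$$
s\sum_bI(x_b;Y)\le I(x;Y).\tag{10}
$$

Order the nodes. Write $\mathcal S=\sum_aH(q_a)$ and $\mathcal I=\sum_{b<a}I(x_a;x_b)$, where the second sum runs over all pairs of nodes. We apply (10) twice.

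First take $Y=x_a$ and sum over $a$. This gives $2s\mathcal I\le(1-s)\mathcal S$.

Next let $Y$ be a fresh draw from the conditional law of $x_a$ given $x_{<a}$. Then $(x_{<a},Y)$ has the law of $(x_{<a},x_a)$, and $I(x;Y)=I(x_{<a};x_a)$. Keep only the terms $b<a$ in (10) and sum over $a$. By the chain rule, $s\mathcal I\le\mathcal S-H(q)$.

Since $r-s=2s^2/(1-s)$, the two bounds give

$$
r\mathcal I=s\mathcal I+(r-s)\mathcal I\le\mathcal S-H(q)+s\mathcal S .
$$

Using the marginals of $q$ as beliefs, we obtain

$$
\log Z[r]\ \ge\ \mathbb E_q\theta+\mathcal S-r\mathcal I\ \ge\ \Psi(q)\ \ge\ \Psi(p)\ \ge\ \log Z-sN\log2 .\qquad∎
$$

## Appendix D: Proof of Theorem 5.1

**Upper bound.** In a regular ensemble $\beta\le\Delta^2$. So (3) gives $\lambda_*\le\Lambda:=1+5\Delta^3$.

Let $g(\lambda)=\log\tilde Z^{(\lambda)}$. Then $\mathbb Eg(0)\le0\le\mathbb Eg(\Lambda)$. By (1), $\mathbb Eg$ is continuous and increases at rate at least $c_1N$ on $[0,\Lambda]$, where $c_1>0$ depends only on $\Delta$. Let $\bar\lambda$ be its zero.

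If $\lambda_*>\bar\lambda+t$, then $\bar\lambda+t<\Lambda$ and $g(\bar\lambda+t)<0$, whereas $\mathbb Eg(\bar\lambda+t)\ge c_1Nt$.

McDiarmid's inequality (1989) concerns a function of $k$ independent variables that changes by at most $b$ when one variable changes. It bounds the probability of a one-sided deviation $u$ from the mean by $\exp(-2u^2/(kb^2))$. Here $k\le N(1+\Delta/2)$ and $b=4\Delta$, so the event has probability at most $e^{-cNt^2}$. The other tail is symmetric.

**Lower bound on the grid.** We use the local-influence method of Wehr & Aizenman (1990). For $\lambda\in[0,\Lambda]$, the common edge weight $r$ lies in $[1/2,\Lambda]$.

For an interior unit square $P$, let $g_P$ be $\log(Z/Z[r])$ for the model restricted to $P$. It vanishes when the four couplings of $P$ vanish. For each $r$, it is nonzero at some other point of the support:

- If $r\ne1$, take exactly one nonzero coupling. BP is exact on a single edge, and (1) gives $g_P\ne0$.
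- If $r=1$, take four nonzero couplings. Write $\ell_e=1+C_e\hat x_a\hat x_b$, where $\hat x_a$ is $x_a$ standardized under $p_0$. Summing (4) gives $e^{g_P}=1+\prod_eC_e\ne1$.

Let $\omega_P$ consist of the fields and couplings of $P$ together with the eight couplings leaving $P$. Setting those eight couplings to zero changes $g$ by at most twice the sum of their absolute values. It also splits $g$ into $g_P$ and a term independent of $\omega_P$.

Consider small neighborhoods of the two support points above, with the eight outgoing couplings near zero. They give two events of positive probability on which the values of $\mathbb E[g\mid\omega_P]$ are separated by a positive gap. By continuity of $g_P$ and compactness of the range of $r$,

$$
\operatorname{Var}\mathbb E[g(\lambda)\mid\omega_P]\ge c_2>0
$$

uniformly in $n$, $P$ and $\lambda\in[0,\Lambda]$.

Choose $\Omega(N)$ squares whose sets $\omega_P$ are disjoint. The centered conditional expectations are projections of $g$ onto mutually orthogonal subspaces, so $\operatorname{Var}g(\lambda)\ge c_3N$. Finally, (1) gives $|g(\lambda)|\le2N|\lambda-\lambda_*|$. Taking $\lambda=\mathbb E\lambda_*$ yields $\operatorname{Var}\lambda_*\ge c_3/(4N)$. ∎

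## Appendix E: Proof of Theorem 5.2

By (4), $\widehat Z_T/\tilde Z^{(\lambda)}=T^{-1}\sum_{i=1}^Tp(x^i)/p_0(x^i)$. Since the square root is subadditive,

$$
\mathbb E\sqrt{\widehat Z_T/\tilde Z^{(\lambda)}}\ \le\ \sqrt T\sum_x\sqrt{p(x)p_0(x)} .
$$

By Markov's inequality, it suffices to bound the last sum, the Hellinger affinity of $p$ and $p_0$, by $e^{-\gamma}$.

Greedy coloring splits $\mathcal E$ into at most $2d^2$ induced matchings. One of them, $\mathcal M$, satisfies $\sum_{e\in\mathcal M}J_e^2\ge\sum_eJ_e^2/(2d^2)$.

Condition on the spins not covered by $\mathcal M$. Under $p$, the pairs in $\mathcal M$ are then independent. The law of each pair is a $2\times2$ table with entries at least $\varepsilon^2$ and odds ratio $e^{4J_e}$.

Let $\sigma_1\ge\sigma_2$ be the singular values of the entrywise square root of this table. Then $\sigma_1^2+\sigma_2^2=1$, and the determinant gives

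$$
\sigma_1\sigma_2\ge\varepsilon^2\big(e^{2|J_e|}-1\big)\ge2\varepsilon^2|J_e| .
$$

The affinity of the table with any product law is at most $\sigma_1$, and

$$
\sigma_1\le(1-4\varepsilon^4J_e^2)^{1/2}\le e^{-2\varepsilon^4J_e^2}.
$$

Multiply these bounds over $\mathcal M$ and sum over the conditioned spins, whose affinity is at most one. This gives $\sum_x\sqrt{p(x)p_0(x)}\le e^{-\gamma}$. ∎
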